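# The Price of Undecoded Commands in Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best-arm identification when an agent plays, without decoding, whichever arm comes out of a known $K$-ary discrete memoryless channel (DMC). We ask how large the slowdown can be when the smallest singular value of the channel is at least $\sigma$, and find a phase transition at $\sigma=1/2$. Above it, the worst slowdown over all $K$ is exactly $(2\sigma-1)^{-2}$. At $\sigma=1/2$ it is $\Theta((\log K/\log\log K)^2)$. Below $1/2$ it is polynomial in $K$, and below $1/3$ it is linear.

## I. Introduction

Karakas, Hanna, Yang and Fragouli [1] introduced best-arm identification (BAI) with commands that cross a DMC $W$ on their way to an agent. Their weakest agent has no codebook and no memory, and plays the symbol it receives. For this agent they state a slowdown of $\tilde O(\sigma_{\min}(W)^{-2})$, supported by a sketch that bounds the Euclidean estimation error [1, Prop. 1].

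We ask whether a well-conditioned channel really is cheap, however many arms there are. We first show that the optimal worst-case slowdown is $\kappa(W)^2$, where $\kappa(W)$ is half the largest $\ell_1$ distance between two rows of $W^{-1}$. We then study its supremum $\Lambda_K(\sigma)$ over all $K$-ary channels with $\sigma_{\min}(W)\ge\sigma$. There are three cases.

- **Case 1 (Above the threshold).** For $\sigma>1/2$, we have $\sup_K\Lambda_K(\sigma)=(2\sigma-1)^{-2}$.
- **Case 2 (At and below the threshold).** We have $\Lambda_K(1/2)=\Theta\big((\log K/\log\log K)^2\big)$. For large $K$, we have $\Lambda_K(1/2-\varepsilon)=K^{\Theta(\varepsilon/\log(1/\varepsilon))}$.
- **Case 3 (Far below the threshold).** For $\sigma\le\sigma_0<1/3$, we have $\Lambda_K(\sigma)=\Theta(K/\sigma^2)$.

The estimate in [1] is therefore valid when $\sigma_{\min}(W)\ge1/2$. It fails by a power of $K$ if $1/2$ is replaced by any smaller constant.

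**Related Work.** The model is a transductive linear bandit [2], and it also arises in experiments with noncompliance [3]. Those works bound the cost of a given instance by an optimal-design program. Our formula $\kappa(W)^2$ uses standard ideas from this area: Elfving's design [4], verification of a guessed answer [5], and change of measure [6]. Our main contribution is the behavior of $\Lambda_K$.

The closest mathematical precedent is norm-controlled inversion of convolution operators on abelian groups. For measures of norm one whose transform has modulus at least $\sigma$, Nikolski [7] bounded the norm of the inverse by $(2\sigma^2-1)^{-1}$ when $\sigma>1/\sqrt2$. Ohrysko [8] recently identified $1/2$ as the critical value there, with failure at the endpoint. These results allow complex coefficients, but among channels they cover only additive noise. We treat every stochastic matrix, using positivity in place of group structure, and we determine the growth in $K$ at the threshold. Tessera [9] used random walks to separate invertibility on $\ell_2$ from invertibility on $\ell_\infty$. Lemma 1 is a finite variant of that mechanism.

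**Paper Organization.** Section II gives the model and reduces the problem to $\kappa(W)$. Sections III–V treat the three cases. The longer proofs are in the appendices.

## II. Model and Objectives

### A. Bandit instance and actuation channel

There are $K\ge2$ arms with rewards in $[0,1]$, mean vector $\mu$, a unique best arm $a^\star$, and gaps $\Delta_a=\mu_{a^\star}-\mu_a$. When the learner sends $x$, the agent plays $y$ with probability $W_{xy}$. The matrix $W$ is known, row-stochastic and invertible. The learner sees the reward, whose mean is $(W\mu)_x$, but does not see $y$.

An algorithm stops after $\tau$ rounds. It is $\delta$-correct if it returns $a^\star$ with probability at least $1-\delta$ on every instance.

We write $A_x$ for row $x$ of a matrix $A$, and $\|A\|_\infty=\max_x\|A_x\|_1$. Logarithms are natural.

### B. The inflation factor

As in [1], the benchmark is $N_{\rm clean}(\delta,\mu)=\sum_{a\ne a^\star}\Delta_a^{-2}\log(1/\delta)$. Define
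$$
T(W)=\inf\ \sup_{\text{instances}}\ \limsup_{\delta\to0}\frac{\mathbb E[\tau]}{N_{\rm clean}(\delta,\mu)},
$$
where the infimum is over families of $\delta$-correct algorithms indexed by $\delta$. With $B=W^{-1}$, let
$$
\kappa(W)=\tfrac12\max_{a,b}\|B_a-B_b\|_1 .
$$
Since $(B_a-B_b)W=e_a-e_b$, we have $\kappa(W)\ge1$.

**Proposition 1.** $T(W)=2\kappa(W)^2$. In particular, the inflation $T(W)/T(I)$ equals $\kappa(W)^2$.

*Proof sketch.* Sending $x$ with probability proportional to $|B_{ax}-B_{bx}|$ gives an unbiased sample of $\mu_a-\mu_b$ of magnitude at most $\kappa$. Conversely, some gap can be moved by $\Delta$ while no observable mean moves by more than $\Delta/(2\kappa)$. The full proof is in App. A.

*Example ($C_5$, $C_6$).* Consider the typewriter channel with slip probability $q$.

- For $K=6$ and $q\ne1/2$, adjacent rows of $B$ have opposite signs and norm $|1-2q|^{-1}$. The inflation is $(1-2q)^{-2}=\sigma_{\min}^{-2}$.
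- For $K=5$ and $q=1/2$, the rows of $B$ are the cyclic shifts of $(1,-1,1,-1,1)$. The inflation is $16$, whereas $\sigma_{\min}^{-2}\approx10.5$.

Our object of study is
$$
\Lambda_K(\sigma)=\sup\{\kappa(W)^2:\ W\text{ is }K\times K\text{ and stochastic},\ \sigma_{\min}(W)\ge\sigma\},\qquad 0<\sigma\le1 .
$$
It suffices to work with $\|W^{-1}\|_\infty$. For upper bounds, $\kappa(W)\le\|W^{-1}\|_\infty$. For lower bounds, suppose $W$ has at most $K/2$ arms and $\sigma_{\min}(W)\ge\sigma$. Then the block-diagonal channel $W\oplus W\oplus I$ shows that
$$
\Lambda_K(\sigma)\ge\|W^{-1}\|_\infty^2. \tag{1}
$$

### C. Ladder channels

Split the arms into levels of sizes $n_0,n_1,\dots$, and let $P$ be a stochastic matrix indexed by levels. A command in level $i$ is executed correctly with probability $P_{ii}$. For $j\ne i$, it becomes a uniformly random arm of level $j$ with probability $P_{ij}$.

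On vectors that are constant on each level, $W$ acts as $P$. In the orthonormal basis of normalized level indicators, this action has matrix $\overline W_{ij}=P_{ij}\sqrt{n_i/n_j}$. On vectors that are supported on level $i$ and sum to zero, $W$ acts as the scalar $P_{ii}$. These subspaces are orthogonal and span the whole space, so
$$
\sigma_{\min}(W)\ge\min\{\sigma_{\min}(\overline W),\ \min_iP_{ii}\},\qquad \|W^{-1}\|_\infty\ge\|P^{-1}\|_\infty. \tag{2}
$$

**Lemma 1.** Let $0<\sigma<p<1$, $d=\lceil(p-\sigma)^{-2}\rceil$ and $g=(1-p)/p$. If $h\ge1$ and $4d^h\le K$, then
$$
\sqrt{\Lambda_K(\sigma)}\ \ge\ \frac1p\sum_{i=0}^{h-1}g^i .
$$

*Proof.* Take $n_i=d^i$ for $0\le i\le h$, which uses at most $2d^h$ arms. Set $P_{ii}=p$ and $P_{i,i+1}=1-p$ for $i<h$, and set $P_{hh}=1$. Then $\overline W$ is a diagonal matrix with entries at least $p$, plus a matrix of spectral norm at most $d^{-1/2}\le p-\sigma$. Also $(P^{-1})_{0i}=(-g)^i/p$ for $i<h$. Apply (1) and (2). ∎

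## III. Case 1: Constant Inflation Above One Half

**Theorem 1.** Every square stochastic matrix with $\sigma_{\min}(W)>1/2$ satisfies
$$
\|W^{-1}\|_\infty\le\frac1{2\sigma_{\min}(W)-1}.
$$
For $1/2<\sigma\le1$, we have $\Lambda_K(\sigma)\le(2\sigma-1)^{-2}$, with equality in the limit $K\to\infty$.

The following notation is also used in App. B. Fix $0<\sigma<\sigma_{\min}(W)$ and put $s_x=(\|W_x\|_2^2-\sigma^2)^{1/2}>0$. The matrix $WW^\top-\sigma^2I$ is positive semidefinite and $W$ is nonnegative, so
$$
W_{xy}W_{x'y}\le\langle W_x,W_{x'}\rangle\le s_xs_{x'}\qquad(x\ne x'). \tag{3}
$$
Given an entry $p$ of row $x$, let $Q$ be the sum of the squares of the other entries, and set
$$
H=p^2-s_x^2=\sigma^2-Q. \tag{4}
$$
If $p$ is a largest entry of its row, then $Q\le p(1-p)\le1/4$.

*Proof of Theorem 1.* Take $1/2<\sigma<\sigma_{\min}(W)$. By (4), a largest entry $p_x$ of row $x$ exceeds $s_x$. By (3), these entries lie in distinct columns. Permute the columns so that $p_x=W_{xx}$, and set $\phi_y=(1-s_y^2/p_y^2)^{1/2}\in(0,1]$.

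Fix $x$. Put $h=p_x\phi_x=\sqrt{\sigma^2-Q}$ and $k=\sum_{y\ne x}W_{xy}\phi_y$. The planar vectors $(s_y/p_y,\phi_y)$ have unit length, so their average with weights $W_{xy}$ has length at most one.

The second coordinate of this average is $h+k$. By (3), $s_y/p_y\ge W_{xy}/s_x$ for $y\ne x$, so the first coordinate is at least $s_x+Q/s_x\ge2\sqrt Q$. With $M=h-k$, we obtain
$$
1\ge4Q+(h+k)^2=4\sigma^2-4hM+M^2 .
$$
Since $4\sigma^2>1$, this forces $M>0$. Since $h\le\sigma$, it then gives $(2\sigma-M)^2\le1$. Hence $M\ge2\sigma-1$.

This is weighted diagonal dominance (cf. [10]). For any row vector $v$,
$$
\|vW\|_1\ge\sum_y\phi_y\operatorname{sgn}(v_y)(vW)_y\ge\sum_x|v_x|\Big(p_x\phi_x-\sum_{y\ne x}W_{xy}\phi_y\Big)\ge(2\sigma-1)\|v\|_1 .
$$
Take $v=B_a$ and let $\sigma\uparrow\sigma_{\min}(W)$. This proves the upper bounds.

For $1/2<\sigma<p<1$, Lemma 1 gives $\liminf_K\Lambda_K(\sigma)\ge(2p-1)^{-2}$. Now let $p\downarrow\sigma$. For $\sigma=1$, take $W=I$. ∎

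## IV. Case 2: Growth at and Below One Half

**Theorem 2.**

(a) As $K\to\infty$, $\ \Lambda_K(1/2)=\Theta\big((\log K/\log\log K)^2\big)$.

(b) There are absolute constants $c,C>0$ such that, for $0<\varepsilon<1/2$ and $K\ge K_0(\varepsilon)$,
$$
K^{c\varepsilon/\log(1/\varepsilon)}\le\Lambda_K(1/2-\varepsilon)\le K^{C\varepsilon/\log(1/\varepsilon)} .
$$

The weights of Section III can vanish at the threshold, as they do for the three-letter typewriter with $q=1/2$. We first replace them by weights that stay away from zero.

**Lemma 2.** There are absolute constants $c_1,C_1,\varepsilon_0>0$ with the following property. Suppose $0<\varepsilon\le\varepsilon_0$ and $\sigma_{\min}(W)>1/2-\varepsilon$. After a column permutation, $p_x:=W_{xx}\ge1/5$ for all $x$, and there are weights $\phi_x\in[c_1,1]$ with
$$
M_x:=p_x\phi_x-\sum_{y\ne x}W_{xy}\phi_y\ \ge\ \tfrac18(p_x-\tfrac12)_+^2-C_1\varepsilon .
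$$

The proof is in App. B. It leads to the main estimate.

**Proposition 2.** There are absolute constants $c_0,\gamma_0,C>0$ such that, for $0<\gamma\le\gamma_0$ and every $K\times K$ stochastic matrix $W$,
$$
\sigma_{\min}(W)>\tfrac12-c_0\gamma\log\tfrac1\gamma\quad\Longrightarrow\quad\|W^{-1}\|_\infty\le\frac{CK^\gamma}{\gamma\log(1/\gamma)} .
$$

*Proof sketch.* Lemma 2 expresses the resolvents of $W$ as sums over the paths of a signed random walk. If little $\ell_1$ mass is lost, the paths of length zero already use almost all the $\ell_2$ norm that $\sigma_{\min}$ permits. One step of the walk must then spread its mass over $\gamma^{-\Omega(1)}$ times as many arms. In a Lorentz norm, both loss of mass and spreading give a contraction. The full proof is in App. C.

*Proof of Theorem 2.* For the lower bounds, use Lemma 1 with $h=\lfloor\log(K/4)/\log d\rfloor$.

In (a), take $p=1/2+1/\log K$. Then $h\sim\log K/(2\log\log K)$ and $g^h\to1$. Hence $\sqrt{\Lambda_K(1/2)}\ge(1-o(1))\log K/\log\log K$.

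In (b), take $p=(1-\varepsilon)/2$. Then $g\ge e^{2\varepsilon}$ and $d\le5/\varepsilon^2$, and the lemma gives $\Lambda_K\ge g^{2(h-1)}\ge K^{4\varepsilon/\log d-o(1)}$.

For the upper bounds, use Proposition 2. In (a), take $\gamma=1/\log K$. In (b), when $\varepsilon$ is below a small absolute constant, choose $\gamma\le\gamma_0$ with $c_0\gamma\log(1/\gamma)=2\varepsilon$. Then $\gamma=\Theta(\varepsilon/\log(1/\varepsilon))$. For larger $\varepsilon$, use the Cauchy–Schwarz bound
$$
\kappa(W)^2\le\frac K4\max_{a,b}\|(e_a-e_b)B\|_2^2\le\frac{K}{2\sigma_{\min}(W)^2}. \tag{5}
$$
∎

## V. Case 3: Linear Inflation Below One Third

Below $1/3$, the bound (5) is tight in both parameters. The construction adds a rare error that leads from the end of a ladder back to its start. This error makes the matrix well conditioned, but occurs too seldom to help the learner.

**Theorem 3.** For every $\sigma_0<1/3$ there is $c(\sigma_0)>0$ such that, for all $K\ge2$ and $0<\sigma\le\sigma_0$,
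$$
c(\sigma_0)\frac K{\sigma^2}\le\Lambda_K(\sigma)\le\frac K{2\sigma^2}.
$$

*Proof.* The upper bound is (5). Choose an integer $m\ge2$ such that $\rho=1-1/m$ satisfies $\sigma_0(1+1/\rho)\le\rho(1-\sigma_0)$. This is possible because $\sigma_0<1/3$. Put $\beta=\sigma(1+1/\rho)$, so that $\beta\le\min\{3\sigma,\rho(1-\sigma)\}$.

If $K<2(m+1)^3$, take a binary symmetric channel with crossover probability $(1-\sigma)/2$ and pad it with noiseless arms. It has $\sigma_{\min}=\sigma$ and $\kappa\ge1/\sigma$, which suffices.

Otherwise, let $n_0=m$ and $n_{i+1}=n_i+\lfloor n_i/m\rfloor$. Consecutive ratios lie in $[1+\frac1{2m},1+\frac1m]$. Stop at the largest $h$ with $2(m+1)^2n_h\le K$, and append a final level of size $m^2n_h$. Then $h\ge1$ and $n_h\ge K/(4(m+1)^2)$. The number of arms is at most $(m+1)^2n_h\le K/2$.

With $\lambda=\beta\sqrt{m/n_h}\le1-\sigma$, set
$$
P_{ii}=\sigma\ \ (i\le h),\qquad P_{i,i+1}=1-\sigma\ \ (i<h),
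$$
$$
P_{h,0}=\lambda,\qquad P_{h,h+1}=1-\sigma-\lambda,\qquad P_{h+1,h+1}=1 .
$$
The block $A$ of $\overline W$ on levels $0,\dots,h$ is $\sigma I$ plus a weighted cyclic permutation whose weights are at least $\beta$. Thus $\sigma_{\min}(A)\ge\beta-\sigma=\sigma/\rho$. Moreover,
$$
\overline W=\begin{pmatrix}I&z\\0&1\end{pmatrix}\begin{pmatrix}A&0\\0&1\end{pmatrix}\quad\text{with }\|z\|_2\le1/m .
$$
The first factor has smallest singular value at least $\rho$. By (2), $\sigma_{\min}(W)\ge\sigma$.

Let $f_i=(-\sigma/(1-\sigma))^i$ for $i\le h$, and let $f_{h+1}=0$. Then $\|f\|_\infty=1$. The vector $Pf$ vanishes except at $h$, where
$$
|(Pf)_h|\le\sigma2^{-h}+\lambda\le4\sigma\sqrt{m/n_h}.
$$
By (1) and (2), $\Lambda_K(\sigma)\ge n_h/(16m\sigma^2)\ge K/(64m(m+1)^2\sigma^2)$. ∎

**Remark 1.** The logarithms hidden in [1, Prop. 1] cannot absorb these lower bounds. For fixed $\sigma$ and large $K$, the converse in App. A already applies with $\delta=1/10$, Bernoulli rewards and smallest gap $K^{-2}$, because $\|B\|_\infty\le\sqrt K/\sigma$. It holds for every $\delta$-correct learner.

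**Remark 2.** For $1/3\le\sigma<1/2$, Theorem 2 determines the exponent of $K$ only up to an absolute constant factor. Its exact value remains open.

## Appendix A: Proof of Proposition 1

### Step 1: Sampling a gap

For $a\ne b$, let $z=B_a-B_b$. Its entries sum to zero because $B\mathbf 1=\mathbf 1$. Send $x$ with probability $|z_x|/\|z\|_1$, observe the reward $r$, and record
$$
Z=\|z\|_1\operatorname{sgn}(z_x)(r-\tfrac12).
$$
Then $|Z|\le\kappa$ and $\mathbb EZ=zW\mu=\mu_a-\mu_b$. Call $Z$ an $(a,b)$-sample. By Hoeffding's inequality, the mean of $n$ such samples deviates by at least $t$ in a given direction with probability at most $e^{-nt^2/(2\kappa^2)}$.

### Step 2: Achievability

Run independent stages $j=1,2,\dots$, with $\ell=\log(2^j/\delta)$ and $\xi=\ell^{-1/8}$ in stage $j$.

1. For each ordered pair $(a,b)$, let $\hat G_{ab}$ be the mean of $\lceil\sqrt\ell\rceil$ $(a,b)$-samples.
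2. Choose an arm $a$ with $\hat G_{ab}\ge2\xi$ for all $b\ne a$. If there is none, end the stage.
3. For each $b\ne a$, put $t_b=\hat G_{ab}-\xi$ and take $\lceil2\kappa^2\ell/t_b^2\rceil$ fresh $(a,b)$-samples. If every fresh mean is at least its $t_b$, stop and return $a$.

A wrong candidate passes its test against $a^\star$ with probability at most $e^{-\ell}=2^{-j}\delta$. So a wrong arm is returned with probability at most $\delta$.

Fix an instance and let $\ell\to\infty$. Except with probability $e^{-\Omega(\ell^{1/4})}$, every $\hat G_{ab}$ is within $\xi/2$ of its mean. On that event the candidate is $a^\star$ and $t_b\in[\Delta_b-3\xi/2,\Delta_b-\xi/2]$. Each test then fails with probability at most $e^{-\ell\xi^2/4}$. On every outcome, the stage costs $O(\ell^{5/4})$ rounds.

Hence a stage stops with probability $1-o(1)$ and has expected cost $(2\kappa^2+o(1))\,\ell\sum_{b\ne a^\star}\Delta_b^{-2}$. For each $\delta$, the algorithm therefore terminates almost surely. Summing over stages and letting $\delta\to0$ gives $T(W)\le2\kappa^2$.

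### Step 3: Converse

Let $a,b$ attain $\kappa$, and put $f=B\operatorname{sgn}(B_a-B_b)^\top$. Then $f_a-f_b=2\kappa$ and $\|Wf\|_\infty\le1$.

Take Bernoulli arms with $\mu_a=\frac12+\Delta$, $\mu_b=\frac12$, and all other means $\frac12-\sqrt\Delta$. As $\Delta\to0$, the sum of inverse squared gaps is $(1+o(1))\Delta^{-2}$. For small $\Delta$, the Bernoulli instance
$$
\mu'=\mu-\frac{\Delta(1+\Delta)}{2\kappa}f
$$
has unique best arm $b$.

Under the two instances, each command yields Bernoulli rewards whose means are $\frac12+o(1)$ and differ by at most $\Delta(1+\Delta)/(2\kappa)$. The KL divergence per round is thus at most $(1+o(1))\Delta^2/(2\kappa^2)$.

For a $\delta$-correct algorithm and two instances with different best arms, the expected divergence accumulated up to time $\tau$ is at least $\log(1/(2.4\delta))$ [6, Lemma 1]. Therefore
$$
\mathbb E_\mu[\tau]\ge(2-o(1))\kappa^2\Delta^{-2}\log\frac1{2.4\delta},
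$$
where the $o(1)$ does not depend on $\delta$. Let $\delta\to0$ and then $\Delta\to0$. ∎

## Appendix B: Proof of Lemma 2

Use (3) and (4) with $\sigma=1/2-\varepsilon$, so that $1/4-\varepsilon\le\sigma^2\le1/4$. All constants in $O(\cdot)$ are absolute. We will fix a small absolute constant $b>0$, and then take $\varepsilon_0\le b^2$ small in terms of $b$.

### Step 1: Rows close to a tie

Call a row a *$\theta$-tie* with *ends* $y\ne y'$ if its $\ell_1$ distance from $(e_y+e_{y'})/2$ is at most $\theta$. For each row $x$, fix a column $t(x)$ that holds a largest entry.

**(T1)** *Suppose a largest entry $p$ of a row has $H\le\theta$, where $\theta\ge0$ and $\zeta=\theta+\varepsilon\le1/100$. Then the row is an $8\zeta$-tie whose ends hold its two largest entries.*

Let $w=1/2-u$ be the second largest entry, so $u\ge0$. Let $\rho=1-p-w\le2u$. From
$$
1/4-\zeta\le Q\le w(1-w)=1/4-u^2
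$$
we get $u\le1/10$. From $Q\le w^2+\rho^2\le1/4-u+5u^2$ we then get $u\le2\zeta$. The distance to the tie is $|p-1/2|+u+\rho\le4u$.

**(T2)** *If row $x$ is an $O(\varepsilon)$-tie and $t(x')$ is one of its ends, then row $x'$ is an $O(\varepsilon)$-tie.*

We may assume $x'\ne x$. Both $s_x$ and $W_{x,t(x')}$ equal $1/2+O(\varepsilon)$. By (3), $W_{x',t(x')}\le(1+O(\varepsilon))s_{x'}$. Thus this entry has $H\le O(\varepsilon)$, and (T1) applies.

**(T3)** *If $x\ne x'$ and $t(x)=t(x')$, then both rows are $O(\varepsilon)$-ties.*

By (3), one of the two largest entries has $H\le0$. Apply (T1) and then (T2).

### Step 2: The permutation

Let $E_1$ be the set of rows that share their value of $t$ with another row. Let $V_j$ be the set of ends of rows in $E_j$, and let $E_{j+1}=\{x:t(x)\in V_j\}$ for $j=1,2$. By (T2) and (T3), the sets $E_1\subseteq E_2\subseteq E_3$ consist of $O(\varepsilon)$-ties.

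View each row of $E_3$ as an edge joining its ends. There are no parallel edges, since the difference of two such rows would have norm $O(\varepsilon)<\sqrt2\sigma$. There is no path on four distinct vertices, since the alternating sum of its three rows would have squared norm $1/2+O(\varepsilon)<3\sigma^2$. Every component is therefore a star or a triangle.

We claim $V_3=V_2$. A vertex of $V_3\setminus V_2$ would be adjacent to a vertex of $V_2\setminus V_1$. That vertex is adjacent to a vertex of $V_1$, which has a neighbor in $V_1$. These four vertices would form a forbidden path.

Assign the edges of $E_3$ injectively to their own ends: to the leaves in a star, and cyclically in a triangle. Assign every other row $x$ to $t(x)$. These latter columns are distinct and lie outside $V_2=V_3$, so the assignment is a bijection. Make it the diagonal.

Each $p_x$ is now either a largest entry of its row or an end entry of an $O(\varepsilon)$-tie. A largest entry is at least $\|W_x\|_2^2\ge\sigma^2$. In both cases,
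$$
p_x\ge1/5,\qquad H_x:=p_x^2-s_x^2\ge-O(\varepsilon).
$$

### Step 3: The weights

For $\alpha>0$, define a regularized square root
$$
G_\alpha(z)=\min_{r\ge\alpha}\Big(\frac z{2r}+\frac r2\Big)=\begin{cases}\sqrt z,&z\ge\alpha^2,\\ z/(2\alpha)+\alpha/2,&z\le\alpha^2.\end{cases}
$$
It is concave and increasing in $z$, and nondecreasing in $\alpha$. It also satisfies $LG_\alpha(z/L^2)=G_{\alpha L}(z)$ for $L>0$.

Set $A_x=1-s_x^2/p_x^2$ and $\phi_x=G_b(A_x)$. Since $-O(\varepsilon)\le A_x\le1$, we have $\phi_x\in[b/4,1]$. By (3),
$$
A_y\le1-W_{xy}^2/s_x^2\qquad(y\ne x). \tag{6}
$$

### Step 4: The margin

Fix $x$ and drop its subscript. Write $p=1/2+e$ and $L=1-p$. If $L=0$, then $M=\sigma$ and the claim holds. Assume $L>0$.

*First suppose that $p\ge1/2$ or $H\ge b^2$.* Cauchy–Schwarz gives $\sum_{y\ne x}W_{xy}^3\ge Q^2/L$. Put $J=L^2-Q^2/s^2$. By (6) and Jensen's inequality,
$$
\sum_{y\ne x}W_{xy}\phi_y\le G_{bL}(J).
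$$
Let $\alpha=b\max\{p,L\}\in[b/2,b]$. Our assumption gives $p\phi_x=G_{bp}(H)=G_\alpha(H)$. Hence $M\ge G_\alpha(H)-G_\alpha(J)$.

Using $Q=s^2+\sigma^2-p^2$ and $s^2\le(1+O(\varepsilon))p^2$, we find
$$
\begin{aligned}
H-J&=2\sigma^2-p^2-L^2+\frac{(p^2-\sigma^2)^2}{s^2}\\
&\ge-2e^2+e^2\Big(1+\frac1{2p}\Big)^2-O(\varepsilon)\ \ge\ \frac{e^2}4-O(\varepsilon).
\end{aligned}
$$
The slope of $G_\alpha$ on $(-\infty,1]$ lies in $[1/2,1/b]$. Therefore $M\ge e^2/8-O(\varepsilon/b)$.

*Now suppose that $p<1/2$ and $H<b^2$.* By (T1) and Step 2, the row is an $O(b^2)$-tie with $p$ at one end. Let $w$ be the entry at the other end, and let $\rho=1-p-w=O(b^2)$. Step 2 and $p<1/2$ give $-O(\varepsilon)\le p-w\le\rho$. Consequently,
$$
\begin{aligned}
pw-s^2&\ge\sigma^2-\tfrac14(p+w)^2-\tfrac34(p-w)^2-\rho^2\\
&\ge\tfrac\rho2-2\rho^2-O(\varepsilon)\ \ge\ \tfrac\rho4-O(\varepsilon).
\end{aligned}
$$
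Put $A'=1-w^2/s^2$. Then
$$
A_x-A'=(pw-s^2)\,\frac{pw+s^2}{p^2s^2}\ge\rho-O(\varepsilon),
$$
because the fraction equals $8+O(b^2)$.

Since $A_x\le25b^2$, the slope of $G_b$ is at least $1/(10b)$ to the left of $A_x$. It is at most $1/(2b)$ everywhere. Thus $G_b(A')\le\phi_x-\rho/(10b)+O(\varepsilon/b)$. Use (6) at the other end and $\phi_y\le1$ elsewhere:
$$
M\ge(p-w)\phi_x+\frac{w\rho}{10b}-\rho-O(\varepsilon/b)\ge-O(\varepsilon/b).
$$
The last inequality holds because $w\ge10b$ when $b$ is small. ∎

## Appendix C: Proof of Proposition 2

Put $\varepsilon=c_0\gamma\log(1/\gamma)$, where $c_0\le1$ is chosen at the end. All implied constants are absolute and independent of $c_0$, and $\gamma_0$ is sufficiently small. Matrices act on row vectors. Absolute values and inequalities of vectors and matrices are entrywise. Set
$$
\eta=\gamma^{1/4},\qquad F=\lceil\gamma^{-1/8}\rceil .
$$

### Step 1: Two resolvents

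Apply Lemma 2. Let $\Phi=\operatorname{diag}(\phi)$ and $\lambda=C_1\varepsilon/c_1$, and write
$$
V=\Phi^{-1}(W+\lambda I)\Phi=D+N,
$$
where $D=\operatorname{diag}(p_x+\lambda)$ and $N\ge0$ has zero diagonal. The column vector $k=(D-N)\mathbf 1$ satisfies
$$
k_x=M_x/\phi_x+\lambda\ge\tfrac18(p_x-\tfrac12)_+^2. \tag{7}
$$
Let $t_0=c_1/8$. We may assume $\varepsilon+\lambda\le\eta\le t_0$. For $t\in\{\eta,t_0\}$, write $D_t=D+tI$, whose diagonal entries lie in $[1/5,2]$. Define
$$
R_t=t(D_t+N)^{-1},\qquad \overline R_t=t(D_t-N)^{-1}=t\sum_{j\ge0}(D_t^{-1}N)^jD_t^{-1}.
$$
The series converges because $D_t^{-1}N$ has row sums below one. The series for $R_t$ is the same with alternating signs, so $|R_t|\le\overline R_t$. Also,
$$
\overline R_t\mathbf 1+\overline R_tk/t=\mathbf 1. \tag{8}
$$
Thus $R_t$ and $\overline R_t$ are contractions in $\ell_1$.

In the norm $\|z\|_\phi=\|z\Phi^{-1}\|_2$, the hypothesis on $\sigma_{\min}(W)$ gives
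$$
\|uR_t\|_\phi\le\frac{t}{1/2-\varepsilon-\lambda-t}\,\|u\|_\phi. \tag{9}
$$
Since $\|z\|_2\le\|z\|_\phi\le\|z\|_2/c_1$, it follows that $\|uR_t\|_2\le\|u\|_2/2$.

### Step 2: A norm that rewards spreading

Let $z^*(r)$ be the $\lceil r\rceil$-th largest absolute entry of $z$, and zero for $r>K$. Consider the Lorentz norm
$$
\|z\|_{(\gamma)}=(1-\gamma)\int_0^\infty z^*(r)\,r^{-\gamma}\,dr .
$$
Call $u$ *flat of size $n$* if it has $n$ nonzero entries, each equal to $\pm1/n$. Then $\|u\|_{(\gamma)}=n^{-\gamma}$.

Every vector is a nonnegative combination of flat vectors with nested supports and consistent signs, and the norm is additive along this decomposition. So operator norms in $\|\cdot\|_{(\gamma)}$ can be tested on flat vectors. This is the restricted-type principle of [11].

Fix a flat $u$ of size $n$, and let $z=uR_t$. Then $\|z\|_1\le1$ and $\|z\|_2\le1/(2\sqrt n)$. For $\gamma\le1/6$,
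$$
\int_0^1(r^{-\gamma}-1)^2dr=\frac{2\gamma^2}{(1-\gamma)(1-2\gamma)}\le4\gamma^2 .
$$
By Cauchy–Schwarz, $\int_0^nz^*(r)\big((r/n)^{-\gamma}-1\big)dr\le\gamma$. Let $S$ index the $\min\{Fn,K\}$ largest entries of $|z|$. We obtain
$$
\frac{\|z\|_{(\gamma)}}{\|u\|_{(\gamma)}}\le(1-\gamma)\big(\gamma+\|z_S\|_1+F^{-\gamma}\|z_{S^c}\|_1\big).
$$
Hence the relative loss $\ell_t(u)=1-\|uR_t\|_{(\gamma)}/\|u\|_{(\gamma)}$ satisfies
$$
\ell_t(u)\ge\tfrac12\max\big\{1-\|z\|_1,\ (1-F^{-\gamma})(1-\|z_S\|_1)\big\}\ge0. \tag{10}
$$
In particular, $R_\eta$ and $R_{t_0}$ are contractions in $\|\cdot\|_{(\gamma)}$.

### Step 3: A flat vector loses mass or spreads

We claim that, for an absolute $c_2>0$ and every flat $u$,
$$
\eta\,\ell_\eta(u)+t_0\,\ell_{t_0}(u)\ge c_2\gamma\log(1/\gamma). \tag{11}
$$
If $\|uR_\eta\|_1\le1-\eta^2$, then (10) gives $\eta\ell_\eta(u)\ge\gamma^{3/4}/2$, which suffices. Assume from now on that $\|uR_\eta\|_1>1-\eta^2$. Let $n$ be the size of $u$, and put $a=|u|$.

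By (8), $a\overline R_\eta k\le\eta^3$. Since $a\overline R_\eta\ge\eta a/2$, we get $ak\le2\eta^2$. Then (7) and Cauchy–Schwarz give
$$
\sum_xa_x(p_x-\tfrac12)_+\le4\eta. \tag{12}
$$

The first two terms in the series for $a\overline R_\eta/\eta$ are
$$
g_0=aD_\eta^{-1},\qquad g_1=aD_\eta^{-1}ND_\eta^{-1}.
$$
The nonnegative vector $a\overline R_\eta-|uR_\eta|$ has mass at most $\eta^2$. So there are vectors $0\le g_i'\le g_i$, $i=0,1$, with
$$
\|g_i-g_i'\|_1\le\eta,\qquad g_0'+g_1'\le|uR_\eta|/\eta .
$$
By nonnegativity and (9),
$$
\|g_0'\|_\phi^2+\|g_1'\|_\phi^2\le4\|a\|_\phi^2+O(\eta/n). \tag{13}
$$

Apply the tangent inequality $d^{-2}\ge4-16(d-1/2)$ to the diagonal of $D_\eta$. With (12) and $a_x\le1/n$, this gives $\|g_0\|_\phi^2\ge4\|a\|_\phi^2-O(\eta/n)$. The entries of $g_0$ are at most $5/n$, so a bound of the same form holds for $g_0'$. Subtracting it from (13) leaves
$$
\|g_1'\|_2^2=O(\eta/n).
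$$

Let $S$ be any set of at most $Fn$ arms. Since $aN\le4g_1$, the mass of $aN$ on $S$ is $O(\sqrt{F\eta}+\eta)=O(\gamma^{1/16})$. Its total mass is $aD\mathbf 1-ak\ge1/5-2\eta^2$. So $aN$ has mass at least $1/10$ outside $S$.

The vector $a\overline R_{t_0}$ has mass at most one and dominates both $t_0aN/4$ and $|uR_{t_0}|$. Therefore
$$
\|(uR_{t_0})_S\|_1\le1-t_0/40 .
$$
Finally, $1-F^{-\gamma}\ge\frac1{16}\gamma\log(1/\gamma)$ for small $\gamma$. Substituting these two bounds in (10) with $t=t_0$ proves (11).

### Step 4: Inversion

Let $U=(\eta R_\eta+t_0R_{t_0})/(\eta+t_0)$. By (11), its operator norm satisfies
$$
\|U\|_{(\gamma)}\le1-\frac{c_2\gamma\log(1/\gamma)}{\eta+t_0}.
$$
The identity $t(I-R_t)=VR_t$ gives $(\eta+t_0)(I-U)=V(R_\eta+R_{t_0})$. Hence
$$
\|V^{-1}\|_{(\gamma)}\le\frac2{c_2\gamma\log(1/\gamma)} .
$$
Choose $c_0=\min\{1,c_1c_2/(4C_1)\}$. Then $\lambda\|V^{-1}\|_{(\gamma)}\le1/2$, so the matrix $(V-\lambda I)^{-1}=\Phi^{-1}W^{-1}\Phi$ has operator norm at most $4/(c_2\gamma\log(1/\gamma))$.

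We have $\|e_x\|_{(\gamma)}=1$, $\ \|z\|_1\le K^\gamma\|z\|_{(\gamma)}/(1-\gamma)$, and $c_1\le\phi_x\le1$. It follows that
$$
\|W^{-1}\|_\infty\le\frac{8K^\gamma}{c_1c_2\,\gamma\log(1/\gamma)} .
$$
∎
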